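# James' theorem for convex sets without half-lines and a converse of the Attouch–Brézis duality theorem

Claude

*Autonomous unpublished manuscript*

We study convex problems whose linear perturbations have a solution whenever their optimal value is finite. We prove that a closed convex subset of a real Banach space which contains no half-line is weakly compact as soon as every continuous linear functional *which is bounded above on it* attains its supremum. The set is not assumed to be bounded. This follows from a local theorem for closed convex functions which, under a condition on the recession function, identifies attainment with a weak Palais–Smale condition. We also consider closed marginal functions for which the closure of the domain satisfies the Attouch–Brézis condition. For these, dual attainment for all small feasible perturbations is equivalent to the Attouch–Brézis condition itself.

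Keywords: Convex duality, inf-compactness, James' theorem, Palais–Smale condition, recession function.

## 1. Introduction

This paper asks whether the existence theorems of convex duality can do without compactness.

Let $X$ and $Y$ be real Banach spaces and let $\varphi:X\times Y\to\,]-\infty,+\infty]$ be closed, proper and convex. The *marginal function* is

$$v(y):=\inf\{\varphi(x,y):x\in X\},$$

and the perturbation $y$ is *feasible* if $y\in\mathrm{dom}(v)$. The corresponding *dual problem* is

$$(D_y)\qquad \inf\{v^*(y^*)-\langle y^*,y\rangle:y^*\in Y^*\}.$$

Its value is $-v^{**}(y)$. When this value is finite, its solution set is $\partial v^{**}(y)$.

Suppose that $v(0)$ is finite. The duality theorems of Rockafellar (1974) and Robinson (1976) assume $\mathbb R_+\mathrm{dom}(v)=Y$, and then $v^*$ is weak\* inf-compact by Moreau (1964). The theorem of Attouch and Brézis (1986) only requires

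$$(AB)\qquad \mathbb R_+\mathrm{dom}(v)\ \text{ is a closed subspace of } Y.$$

Cominetti (1994), Thm. 3.1 and Prop. 4.3, showed that compactness is still present in this case: $v^*$ is the composition of a linear map with an inf-compact function which satisfies a Palais–Smale condition. We show that, under conditions on the closure of the set of admissible perturbations, this structure is forced by the mere existence of solutions.

The model for such a statement is the theorem of James (1964): a bounded closed convex set on which all continuous linear functionals attain their suprema is weakly compact. It was extended to functions by Orihuela and Ruiz Galán (2012), Saint Raymond (2013) and Moors (2017). One-sided and local versions are due to Cascales et al. (2017), Moors and White (2019) and Delbaen and Orihuela (2020).

To our knowledge, these results all start from an open set of perturbations for which the problem has a finite value. For a convex problem this already amounts to coercivity. We require a solution only for those perturbations whose value happens to be finite. A priori they may form a meager set.

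In §2 we treat the dual problem. Assume that $v$ is closed and proper and that $\mathbb R_+\overline{\mathrm{dom}(v)}$ is a closed subspace. We prove that $(D_y)$ is solvable for all small feasible $y$ if and only if $(AB)$ holds. Ernst and Théra (2009) studied the necessity of qualification conditions when the functions are allowed to vary. Here the function is fixed.

The primal problem is harder, since the balls of $X$ need not be weakly compact. In §3 we give a construction of James type which works up to the boundary of the domain of the conjugate. In §4 we use it to prove our main result, Theorem 4.1.

In §5 we deduce that *every unbounded closed convex set without half-lines in a Banach space admits a continuous linear functional whose supremum on the set is finite and not attained*. We also recover Cominetti's factorization from attainment alone, for functions whose recession function is the indicator of a subspace.

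All spaces are real, and $B(z,r)$ denotes a closed ball. Topological terms refer to the norm unless another topology is named. We use freely three standard facts:

- A closed proper convex function on a Banach space is continuous at the algebraic interior points of its domain.
- Its restriction to any segment contained in its domain is continuous.
- A convex set with nonempty interior has the same interior as its closure.

## 2. A converse of the Attouch–Brézis theorem

In this section $v$ is a closed proper convex function on the Banach space $Y$. A proper marginal function is closed exactly when no perturbation, feasible or not, has a duality gap. This holds, for instance, if $X$ is reflexive and the level sets of $\varphi(\cdot,y)$ are bounded, uniformly for bounded $y$. For other marginal functions the results apply to $v^{**}$, provided it is proper.

Bounding the multipliers in $(D_y)$ gives the functions

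$$v_k(y):=\sup\{\langle y^*,y\rangle-v^*(y^*):\|y^*\|\le k\}.$$

For all large $k$ the function $v_k$ is finite and $k$-Lipschitz, and $v_k\le v$. The supremum is attained by weak\* compactness. Hence, for feasible $y$, we have $v_k(y)=v(y)$ if and only if $(D_y)$ has a solution of norm at most $k$.

The next result requires no qualification condition. For $\rho_k\equiv0$ it is a uniform boundedness principle for multipliers.

PROPOSITION 2.1 *Let $V\subset Y$ be an open set meeting $\mathrm{dom}(v)$, and let $\rho_k\ge0$ tend to $0$. Suppose that for each $y\in V\cap\mathrm{dom}(v)$ there is a positive integer $M$ such that*

$$v(y)-v_k(y)\le M\rho_k\quad\text{for all } k\ge M.\tag{1}$$

*Then there are $y_0\in V\cap\mathrm{dom}(v)$ and $r>0$ such that, on $B(y_0,r)\cap\mathrm{dom}(v)$, the function $v$ is bounded and (1) holds with a single $M$.*

PROOF. Consider the graph $\Gamma:=\{(y,t)\in V\times\mathbb R:t=v(y)\}$. It is the intersection of the closed epigraph of $v$ with the open sets

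$$\{(y,t)\in V\times\mathbb R:v(y)>t-1/n\},\qquad n\ge1.$$

Thus $\Gamma$ is a nonempty $G_\delta$ subset of a Banach space, hence a Baire space.

For large $M$ the points of $\Gamma$ satisfying (1) form a relatively closed set, and these sets cover $\Gamma$. We may therefore find $M$, $y_0\in V\cap\mathrm{dom}(v)$ and $\delta>0$ such that (1) holds whenever

$$\|y-y_0\|\le\delta\quad\text{and}\quad|v(y)-v(y_0)|\le\delta.\tag{2}$$

Fix $k\ge M$ with $M\rho_k\le\delta/2$. Using lower semicontinuity, choose $r\in\,]0,\delta]$ with $kr<\delta/2$ and $v\ge v(y_0)-\delta$ on $B(y_0,r)$.

Suppose that some $y\in B(y_0,r)\cap\mathrm{dom}(v)$ had $v(y)>v(y_0)+\delta$. The segment $[y_0,y]$ would contain a point $y'$ with $v(y')=v(y_0)+\delta$. This point satisfies (2), so that

$$v(y')\le v_k(y')+\delta/2\le v_k(y_0)+kr+\delta/2<v(y_0)+\delta,$$

which is absurd. Hence (2) holds throughout $B(y_0,r)\cap\mathrm{dom}(v)$. ∎

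For a closed subspace $E\subset Y$, let $v_E$ be the restriction of $v$ to $E$ and let $\Pi_E:Y^*\to E^*$ be the restriction map.

THEOREM 2.2 *Let $v$ be a closed proper convex function on a Banach space $Y$, and assume that*

$$(\overline{AB})\qquad E:=\mathbb R_+\overline{\mathrm{dom}(v)}\ \text{ is a closed subspace of } Y.$$

*Let $\rho_k\ge0$ be any sequence tending to $0$. The following are equivalent:*

*(a) $(D_y)$ has a solution for every feasible $y$ in some neighborhood of $0$.*

*(b) Every feasible $y$ in some neighborhood of $0$ satisfies (1) for some $M$.*

*(c) Condition $(AB)$ holds.*

*(d) $v^*=v_E^*\circ\Pi_E$ and $v_E^*$ is $\sigma(E^*,E)$-inf-compact.*

PROOF. The implication $(a)\Rightarrow(b)$ is clear.

$(b)\Rightarrow(c)$ The closed convex set $\overline{\mathrm{dom}(v)}$ is absorbing in the Banach space $E$, so it is a neighborhood of $0$ in $E$. Take an open ball $V$ around $0$ on which (b) holds and such that $V\cap E\subset\overline{\mathrm{dom}(v)}$. Let $y_0$ and $r$ be given by Proposition 2.1, with $B(y_0,r)\subset V$.

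Each point of $E$ at distance less than $r$ from $y_0$ is a limit of points of $B(y_0,r)\cap\mathrm{dom}(v)$, where $v$ is bounded. It belongs to $\mathrm{dom}(v)$ because $v$ is closed. Thus $\mathrm{dom}(v)$ has nonempty interior in $E$. This interior equals that of $\overline{\mathrm{dom}(v)}$, which contains $0$.

The remaining implications are known. Condition (c) means that $\mathbb R_+\mathrm{dom}(v)=E$, that is, $v_E$ is finite and continuous at $0$. In that case $v_E$ is subdifferentiable near $0$, and the Hahn–Banach theorem gives (a). The identity in (d) holds because $\mathrm{dom}(v)\subset E$. Finally, inf-compactness of $v_E^*$ is equivalent to $v_E$ being finite and continuous at $0$, by Moreau's theorem (see Cominetti, 1994, Prop. 2.4). ∎

The same argument shows that a closed convex function with dense domain, which is subdifferentiable at each point of that domain, is finite and continuous on all of $Y$.

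The theorem also gives an alternative. Under $(\overline{AB})$, either $(AB)$ holds, or for every positive null sequence $\rho_k$ there are arbitrarily small feasible $y$ with

$$\limsup_k\,[v(y)-v_k(y)]/\rho_k=+\infty.$$

This is a convex analogue of the arbitrarily slow convergence found by Schock (1985) for linear ill-posed equations.

REMARK. Condition $(\overline{AB})$ cannot be omitted. The indicator of a symmetric compact convex set of infinite dimension satisfies (a) but not (c).

Nor can closedness of $v$ be omitted. Take $X=c_0$, $Y=\ell^2$ and $Tx=(x_n/n)$, and minimize $\|x\|_\infty$ subject to $Tx=y$. Then $v(y)=\max_n n|y_n|$ on the dense proper subspace $T(c_0)$. If the maximum is attained at $n$, one of the vectors $\pm ne_n$ is a subgradient. For the role of $c_0$ in such examples see Fonf (1989).

Without completeness of $Y$, even $(c)\Rightarrow(a)$ fails; see Wachsmuth (2024).

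REMARK. Cominetti (1994), Prop. 4.3, also derives from $(AB)$ that the dual problem is asymptotically well-behaved: its stationary sequences are minimizing. This property cannot replace attainment in (a).

Indeed, let $v(y)=\sum n|y_n|$ on $\ell^2$, whose domain is a dense proper subspace. Its conjugate is the indicator of $\{y^*:|y_n^*|\le n\text{ for all }n\}$. Let $y$ be feasible. A stationary sequence for $(D_y)$ consists of subgradients $z_k^*\in\partial v(z_k)$ with $z_k\to y$. Whenever $y_n\ne0$, the $n$-th coordinate of $z_k^*$ eventually equals $n\,\mathrm{sign}(y_n)$. Dominated convergence gives $\langle z_k^*,y\rangle\to v(y)$, so the sequence is minimizing.

## 3. An ascent lemma

We turn to the primal problem. From now on $f$ is a closed proper convex function on the Banach space $X$, for instance $f=\varphi(\cdot,0)$. The set

$$\Delta:=\mathrm{dom}(f^*)$$

consists of those $g\in X^*$ for which $f-g$ is bounded below. Its support function on $X$ is the recession function $f^\infty$. Therefore its weak\* closure is

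$$\overline\Delta^{\,*}=\{g\in X^*:\langle g,d\rangle\le f^\infty(d)\ \text{ for all } d\in X\}.$$

We consider a set $V\subset X^*$ and the hypotheses

$(H_1)$ $V$ is open and convex, meets $\Delta$, and is contained in $\overline\Delta^{\,*}$;

$(H_2)$ $f-g$ attains its infimum for every $g\in V\cap\Delta$.

Our aim is to prove that $V\subset\Delta$. If $X$ is reflexive, $\overline\Delta^{\,*}$ is the norm closure of $\Delta$ and the argument of §2 applies. In general we first need a local form of the Krein–Šmulian theorem. Its proof uses weak\* support points, in the spirit of Phelps (1964).

LEMMA 3.1 *Let $Z$ be a Banach space and let $\Phi:Z^*\to\,]-\infty,+\infty]$ be convex and weak\* lower semicontinuous. Let $p$ belong to the norm closure of $\mathrm{dom}(\Phi)$, and suppose that $\Phi$ is bounded above on $B(p,r)\cap\mathrm{dom}(\Phi)$ for some $r>0$. Then every point of the weak\* closure of $\mathrm{dom}(\Phi)$ at distance less than $r$ from $p$ belongs to $\mathrm{dom}(\Phi)$.*

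PROOF. We may assume $p=0$. The set $K:=B(0,r)\cap\mathrm{dom}(\Phi)$ is the intersection of a ball with a level set of $\Phi$. Hence it is convex and weak\* compact, and it contains $0$. Its support function $\sigma$ on $Z$ is continuous and nonnegative, and $\partial\sigma(z)$ is the set of maximizers of $\langle\cdot,z\rangle$ on $K$.

Let $q$ be in the weak\* closure of $\mathrm{dom}(\Phi)$, with $\|q\|<r$, and suppose $q\notin K$. Separation gives $z_0\in Z$ with $\sigma(z_0)<\langle q,z_0\rangle=1$. The nonnegative continuous convex function

$$\psi(z):=\sigma(z)+|1-\langle q,z\rangle|$$

satisfies $\psi(z_0)<1$. By Ekeland's principle there is $z$ with $\psi(z)<1$ at which $\psi$ has a subgradient of norm less than $r-\|q\|$. This subgradient has the form $q'+\mu q$ with $q'\in\partial\sigma(z)$ and $|\mu|\le1$. Thus $\|q'\|<r$.

It follows that $q'$ is a local maximizer of $\langle\cdot,z\rangle$ on the convex set $\mathrm{dom}(\Phi)$, hence a global one. Passing to the weak\* closure we get $\langle q,z\rangle\le\sigma(z)$. But $\psi(z)<1$ gives

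$$\sigma(z)<1-|1-\langle q,z\rangle|\le\langle q,z\rangle,$$

a contradiction. ∎

LEMMA 3.2 *Under $(H_1)$ and $(H_2)$ there are $e\in V$ and $r>0$ such that $f^*$ is bounded above on $B(e,r)$.*

PROOF. A minimizer of $f-g$, regarded as an element of $X^{**}$, is a subgradient of $f^*$ at $g$. We may thus apply Proposition 2.1 to $f^*$ on the Banach space $X^*$, with $\rho_k\equiv0$. It gives $e\in V\cap\Delta$ such that $f^*$ is bounded on the part of $\Delta$ near $e$. Since $V\subset\overline\Delta^{\,*}$, Lemma 3.1 shows that $\Delta$ is a neighborhood of $e$. ∎

This does not yet give $V\subset\Delta$, because a proper open convex subset of $X^*$ can be weak\* dense. The main step is the next lemma, which is akin to the inequality of Simons (1972).

Two of its devices come from James (1964) and Pryce (1966): subtracting a weak\* cluster point, and passing to subsequences in order to control that point. The difference here is that $f^*$ may be infinite in the region explored. We choose the step lengths as we go, and use Lemma 3.1 to turn slightly whenever a direction leaves the domain.

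LEMMA 3.3 *Assume $(H_1)$ and $(H_2)$, and let $b\in V$. There is $\tau>0$ with the following property. Let $g_0\in\mathrm{int}(\Delta)\cap B(b,\tau)$, let $\{u_n\}$ be a sequence in the unit ball of $X^*$, and let $0<\epsilon\le\tau$. Then there is $g\in X^*$ such that*

$$d\big(g,\ g_0+\tau\,\mathrm{conv}\{u_n:n\ge1\}\big)\le\epsilon\tag{3}$$

*and*

$$\langle g,x\rangle-f(x)\le f^*(g_0)+\epsilon\quad\text{for all } x\in X \text{ with } \langle u_n,x\rangle\to0.\tag{4}$$

PROOF. Let $e$ and $r$ be as in Lemma 3.2. Since $V$ is open, we can write $b=(1-\gamma)b'+\gamma e$ with $b'\in V$ and $0<\gamma<1$. Choose $\tau>0$ with

$$4\tau<\gamma r\quad\text{and}\quad B(b,4\tau)\subset V.$$

Suppose that the conclusion fails for some $g_0$, $\{u_n\}$ and $\epsilon$. We shall contradict $(H_2)$.

*Step 1: auxiliary functions.* Give $X^*\times\mathbb R$ the dual norm $\|g\|+|s|$. For each infinite set $A\subset\mathbb N$ put

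$$\Phi_A(g,s):=\sup_{x\in\mathrm{dom}(f)}\ \limsup_{n\in A}\ [\langle g-su_n,x\rangle-f(x)].$$

For fixed $x$ the upper limit is $\langle g,x\rangle-f(x)$ plus a finite sublinear function of $s$. Hence $\Phi_A$ is convex and weak\* lower semicontinuous. We have $\Phi_{A'}\le\Phi_A$ when $A'\subset A$, and

$$\Phi_A(g,0)=f^*(g),\qquad \Phi_A(g,s)\le\sup\{f^*(g'):g'\in B(g,|s|)\}.\tag{5}$$

By (5), the weak\* closure of $\mathrm{dom}(\Phi_A)$ contains both $V\times\{0\}$ and $B((e,0),r)$. Being convex, it contains $B((b,0),\gamma r)$. Lemma 3.1 therefore gives the following fact.

$(\ast)$ *If $Q_0\in B((b,0),4\tau)$ is a boundary point of $\mathrm{dom}(\Phi_A)$, then $\Phi_A$ takes arbitrarily large finite values in every neighborhood of $Q_0$.*

Set

$$\kappa:=\frac{\epsilon}{2\tau},\qquad \beta:=f^*(g_0)+\frac\epsilon2,\qquad \Psi_A(g,s):=\Phi_A(g,s)-\kappa s.$$

Every $g$ satisfying (3) violates (4), and so has $\Phi_A(g,\tau)>f^*(g_0)+\epsilon$. In other words,

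$$\Psi_A(g,\tau)>\beta\quad\text{for all infinite } A \text{ and all } g \text{ satisfying (3)}.\tag{6}$$

*Step 2: the ascent.* Start with $A_0=\mathbb N$, $s_0=0$ and $\alpha_0=f^*(g_0)<\beta$. For $k\ge1$ we construct

- strictly increasing indices $n_k\in A_{k-1}$ and infinite sets $A_k\subset A_{k-1}$,
- directions $p_k\in X^*$ and numbers $s_k\in\,]s_{k-1},\tau[$,
- points $z_k\in\mathrm{dom}(f)$ for which $\lambda_k:=\lim_{n\in A_k}\langle u_n,z_k\rangle$ exists.

Writing

$$g_k:=g_{k-1}+(s_k-s_{k-1})p_k,\qquad \alpha_k:=\Psi_{A_k}(g_k,s_k),$$

we require that

$$\|p_k-u_{n_k}\|<\frac{\epsilon}{k\tau},\qquad |\langle p_k,z_j\rangle-\lambda_j|<1\quad(1\le j<k),\tag{7}$$

$$\alpha_{k-1}<\langle g_k,z_k\rangle-s_k\lambda_k-f(z_k)-\kappa s_k\le\alpha_k<\beta,\tag{8}$$

$$(g_k,s_k)\in\mathrm{int}(\mathrm{dom}(\Phi_{A_k})).\tag{9}$$

Note that (7) implies $\|p_k\|\le2$. Property (9) holds for $k=0$ by (5), since $f^*$ is continuous at $g_0$.

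Suppose the construction is done up to $k-1$. Write $A=A_{k-1}$ and $P=(g_{k-1},s_{k-1})$. Since $A\subset A_j$ for $j<k$, we can choose $n_k\in A$, larger than the previous indices, with $|\langle u_{n_k},z_j\rangle-\lambda_j|<1$ for $1\le j<k$. The set $U$ of those $p$ which satisfy (7) in place of $p_k$ is then an open neighborhood of $u_{n_k}$.

For $p\in U$ let

$$R(p):=P+(\tau-s_{k-1})(p,1).$$

Its second component is $\tau$. Its first component is

$$g_0+\sum_{j<k}(s_j-s_{j-1})p_j+(\tau-s_{k-1})p,$$

which satisfies (3) by (7). Thus $\Psi_A(R(p))>\beta$ by (6). Moreover, the segment $[P,R(p)]$ lies in $B((g_0,0),3\tau)\subset B((b,0),4\tau)$.

We claim that there is a point

$$Q=P+t(p,1),\qquad t>0,\quad p\in U,\qquad\text{with}\quad \beta<\Psi_A(Q)<+\infty.$$

If $R(u_{n_k})\in\mathrm{dom}(\Phi_A)$, take $Q=R(u_{n_k})$. Otherwise the segment $[P,R(u_{n_k})]$ contains a boundary point $Q_0$ of $\mathrm{dom}(\Phi_A)$, and $Q_0\ne P$ by (9). All points close to $Q_0$ have the form $P+t(p,1)$ with $t>0$ and $p\in U$. The claim then follows from $(\ast)$.

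The function $\Psi_A$ is continuous on $[P,Q]$, and $\Psi_A(P)=\alpha_{k-1}<\beta$. Put $p_k:=p$, and let $(g_k,s_k)$ be a point of this segment where

$$\Psi_A(g_k,s_k)=\tfrac12(\alpha_{k-1}+\beta).$$

This point lies strictly between $P$ and $Q$. Hence it is interior to $\mathrm{dom}(\Phi_A)$, and $s_k>s_{k-1}$. By convexity $\Psi_A<\beta$ on $[P,(g_k,s_k)]$. This segment therefore does not contain $R(p)$, which gives $s_k<\tau$.

Finally, choose $z_k\in\mathrm{dom}(f)$ with

$$\langle g_k,z_k\rangle-s_k\liminf_{n\in A}\langle u_n,z_k\rangle-f(z_k)-\kappa s_k>\alpha_{k-1}.$$

Let $A_k\subset A$ be an infinite set along which $\langle u_n,z_k\rangle$ tends to this lower limit. Since $\Phi_{A_k}\le\Phi_A$, properties (8) and (9) hold. This completes the induction.

*Step 3: the limit.* The sequences $\{s_k\}$ and $\{\alpha_k\}$ increase strictly to limits $s\le\tau$ and $\alpha\le\beta$. The sequence $\{g_k\}$ converges in norm to some $\bar g$. The functional

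$$q_k:=\frac{\bar g-g_k}{s-s_k}$$

is an infinite convex combination of the $p_j$ with $j>k$. Let $\ell$ be a weak\* cluster point of the bounded sequence $\{q_k\}$.

We have $\|p_j-u_{n_j}\|\to0$, and $n_j\in A_k$ for $j>k$. Consequently, for all $x\in X$ and all $k$,

$$\liminf_{n\in A_k}\langle u_n,x\rangle\le\langle\ell,x\rangle\le\limsup_{n\in A_k}\langle u_n,x\rangle.\tag{10}$$

In particular $\|\ell\|\le1$ and $\langle\ell,z_k\rangle=\lambda_k$. The functional $h:=\bar g-s\ell$ belongs to $B(b,4\tau)\subset V$. For $x\in\mathrm{dom}(f)$ and every $k$ we have the identity

$$\langle h,x\rangle-f(x)-\kappa s=\big[\langle g_k-s_k\ell,x\rangle-f(x)-\kappa s_k\big]+(s-s_k)\big[\langle q_k-\ell,x\rangle-\kappa\big].\tag{11}$$

By (10), the first bracket is at most $\alpha_k<\alpha$. For any given $x$ the second bracket is negative for some $k$, because $\ell$ is a cluster point of $\{q_k\}$. Thus the left side of (11) is strictly less than $\alpha$ for every $x$.

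Now take $x=z_k$. The first bracket exceeds $\alpha_{k-1}$ by (8), and the second is at least $-1-\kappa$ by (7). Letting $k\to\infty$, we see that the supremum of the left side equals $\alpha$.

Hence $f-h$ is bounded below and does not attain its infimum. This contradicts $(H_2)$. ∎

## 4. Attainment and the Palais–Smale condition

A sequence $\{x_m\}$ is *stationary* for $f$ if $d(0,\partial f(x_m))\to0$. The primal counterpart of the condition used in Cominetti (1994) is

$(PS)$ every stationary sequence is relatively weakly compact.

THEOREM 4.1 *Let $f$ be a closed proper convex function on a Banach space $X$. Let $V\subset X^*$ be an open convex set which meets $\mathrm{dom}(f^*)$ and is contained in its weak\* closure. The following are equivalent:*

*(a) $f-g$ attains its infimum for every $g\in V$ for which it is bounded below.*

*(b) For every $g\in V$, the function $f-g$ is bounded below and all its minimizing sequences are relatively weakly compact.*

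*(c) For every $g\in V$, the function $f-g$ is bounded below and satisfies $(PS)$.*

*In this case $f-g$ is coercive for every $g\in V$.*

PROOF. We begin with two observations. First,

$$\sup\{f^*(g'):g'\in B(g,\delta)\}=\sup_{x\in X}\,[\langle g,x\rangle+\delta\|x\|-f(x)].\tag{12}$$

Thus, for $g\in\mathrm{int}(\Delta)$, the function $f-g$ has a minorant $\delta\|\cdot\|-c$ with $\delta>0$. This shows that (b) implies the last assertion.

Second, let $\xi\in X^{**}\setminus X$ and $0<\theta<d(\xi,X)$, and let $\{x_m\}$ be any sequence in $X$. The norm of $\xi$ on the annihilator of $\{x_1,\dots,x_n\}$ is its distance to the span of these vectors. We may therefore choose $u_n\in X^*$ with

$$\|u_n\|\le1,\qquad\langle\xi,u_n\rangle\ge\theta,\qquad\langle u_n,x_m\rangle=0\quad(m\le n).\tag{13}$$

For such a sequence $\{u_n\}$, inequality (4) applies to every $x_m$.

$(a)\Rightarrow(b)$ Hypotheses $(H_1)$ and $(H_2)$ hold. We first prove that $V\subset\mathrm{int}(\Delta)$.

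Suppose not. The connected set $V$ meets $\mathrm{int}(\Delta)$ by Lemma 3.2, so it contains a boundary point $b$ of $\mathrm{int}(\Delta)$. The function $f^*$ is not bounded above on any ball around $b$. By (12) there are $x_m\in X$ with

$$\langle b,x_m\rangle+\frac{\|x_m\|}{m}-f(x_m)\ge m.\tag{14}$$

Since $f$ has a continuous affine minorant, $\|x_m\|\to\infty$. Let $\xi\in X^{**}$ be a weak\* cluster point of $x_m/\|x_m\|$, so that $\|\xi\|\le1$. For $g\in X^*$ and $\delta\ge0$ we have

$$\sup_m\,[\langle g,x_m\rangle+\delta\|x_m\|-f(x_m)]<+\infty\quad\Longrightarrow\quad\langle\xi,g\rangle+\delta\le\langle\xi,b\rangle.\tag{15}$$

To see this, subtract (14), divide by $\|x_m\|$ and take the upper limit.

Applying (15) to the center and radius of the ball in Lemma 3.2, we get $\xi\ne0$. Applying it with $\delta=0$, we get $\langle\xi,g\rangle\le\langle\xi,b\rangle$ for all $g\in\Delta$. If $\xi$ belonged to $X$, this inequality would extend to $\overline\Delta^{\,*}$. That set is a neighborhood of $b$, so $\xi$ would be zero. Hence $\xi\notin X$.

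Choose $\theta$ and $\{u_n\}$ as in (13), and let $\tau$ be given by Lemma 3.3 for the point $b$. Take $0<\epsilon<\tau\theta/2$ and $g_0\in\mathrm{int}(\Delta)$ with $\|g_0-b\|\le\epsilon$. Since $\theta<1$, the lemma applies and provides a functional $g$. By (4) and (15) we have $\langle\xi,g\rangle\le\langle\xi,b\rangle$. On the other hand, (3) gives

$$\langle\xi,g\rangle\ge\langle\xi,g_0\rangle+\tau\theta-\epsilon\ge\langle\xi,b\rangle+\tau\theta-2\epsilon>\langle\xi,b\rangle.$$

This contradiction proves that $V\subset\mathrm{int}(\Delta)$.

Now let $b$ be any point of $V$ and let $\{x_m\}$ be a minimizing sequence for $f-b$. It is bounded by the first observation. If it is not relatively weakly compact, it has a weak\* cluster point $\xi\in X^{**}\setminus X$. Choose $\theta$ and $\{u_n\}$ as in (13), and apply Lemma 3.3 with $g_0=b$.

Since $\langle b,x_m\rangle-f(x_m)\to f^*(b)$, inequality (4) gives $\limsup_m\langle g-b,x_m\rangle\le\epsilon$. Together with (3) this yields

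$$\tau\theta-\epsilon\|\xi\|\le\langle\xi,g-b\rangle\le\epsilon,$$

which is false for small $\epsilon$. This proves (b).

$(b)\Rightarrow(c)$ Let $\{x_m\}$ be stationary for $f-g$. There are $\epsilon_m\to0$ such that

$$(f-g)(x_m)\le(f-g)(x)+\epsilon_m\|x_m-x\|\quad\text{for all } x\in X.$$

As $f-g\ge\delta\|\cdot\|-c$, the sequence is bounded. The same inequality then shows that it is minimizing, so (b) applies.

$(c)\Rightarrow(a)$ Ekeland's principle gives a sequence which is both minimizing and stationary for $f-g$. It has a weak cluster point, and that point is a minimizer. ∎

REMARK. If one assumes from the outset that $V\subset\mathrm{dom}(f^*)$, the implication $(a)\Rightarrow(b)$ is essentially the local James theorem of Moors and White (2019). The new point is that this inclusion is a conclusion. The proof above uses neither their theorem nor that of James.

In finite dimension, coercivity can be read off the recession function. Attainment restores a criterion of this kind in every Banach space.

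COROLLARY 4.2 *Let $f$ be a closed proper convex function on a Banach space $X$. Suppose that $f-g$ attains its infimum for every $g\in X^*$ for which it is bounded below. Then $\mathrm{dom}(f^*)$ and its weak\* closure have the same interior.*

*In particular, if $f^\infty\ge\delta\|\cdot\|$ for some $\delta>0$, then $f$ is coercive, has a minimizer and satisfies $(PS)$.*

PROOF. Let $V$ be the interior of $\overline\Delta^{\,*}$, which we may assume nonempty. Apply Proposition 2.1 to $f^*$ on all of $X^*$, and then Lemma 3.1. We obtain a point of $\Delta$ near which $\Delta$ and $\overline\Delta^{\,*}$ coincide. Since $V$ is dense in the convex set $\overline\Delta^{\,*}$, it meets $\Delta$. Theorem 4.1 now gives $V\subset\Delta$.

If $f^\infty\ge\delta\|\cdot\|$, then $0\in V$, and the theorem gives the last assertion. ∎

REMARK. It is not enough to assume $f^\infty(d)>0$ for $d\ne0$. Let $f(x)=\|Tx\|$, where $T$ is a compact injective operator on $\ell^2$. Every linear perturbation of $f$ which is bounded below attains its infimum at $0$, but $f$ is not coercive.

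## 5. James' theorem without boundedness

We now take $V$ to be the whole dual space.

THEOREM 5.1 *Let $C$ be a nonempty closed convex subset of a Banach space, and suppose that $C$ contains no half-line. Then $C$ is weakly compact if and only if every continuous linear functional which is bounded above on $C$ attains its supremum on $C$.*

PROOF. Necessity is clear. For sufficiency let $f$ be the indicator of $C$. Since $C$ contains no half-line, $f^\infty$ is the indicator of $\{0\}$, and so $\overline\Delta^{\,*}=X^*$. Apply Theorem 4.1 with $V=X^*$.

Every sequence in $C$ is minimizing for $f$, hence relatively weakly compact. As $C$ is weakly closed, the Eberlein–Šmulian theorem shows that it is weakly compact. ∎

Some restriction on half-lines is needed, since every closed convex cone has the attainment property.

REMARK. Even to conclude that $C$ is bounded, attainment cannot be weakened to the existence of bounded maximizing sequences. Let $X$ be separable and nonreflexive, with a norm whose dual is strictly convex. Take $a\in X^*$ of norm one which does not attain its norm, and put

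$$C:=\{x:\|x\|-\langle a,x\rangle\le1\}.$$

This set is unbounded and contains no half-line. Its polar is $B(-a,1)$, so the functionals bounded above on $C$ form the cone $\mathbb R_+B(-a,1)$. By strict convexity, each nonzero element of this cone is interior to it. By (12), all maximizing sequences of such a functional are bounded.

REMARK. James' theorem holds in all Fréchet spaces, but Theorem 5.1 does not. In $\mathbb R^{\mathbb N}$ the closed convex set

$$C:=\{x:x_{n+1}\ge x_1^2+\dots+x_n^2\ \text{ for all } n\ge1\}$$

is unbounded and contains no half-line. A nonzero continuous functional bounded above on $C$ has the form $\sum_{i\le n+1}a_ix_i$ with $n\ge1$ and $a_{n+1}<0$. The projection of $C$ onto $\mathbb R^{n+1}$ is described by the first $n$ inequalities, and the functional has compact upper level sets on it. Thus the supremum is attained.

The next result is the primal counterpart of Theorem 2.2. Its assumption on $f^\infty$ says that $\overline\Delta^{\,*}$ is a linear subspace. This holds, for example, for the indicator of any symmetric closed convex set.

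We use the following theorem of Saint Raymond (2013); see also Moors (2017). If $F$ is a proper function on a Banach space and $F-g$ attains its infimum for every continuous linear functional $g$, then the level sets of $F$ are relatively weakly compact.

THEOREM 5.2 *Let $f$ be a closed proper convex function on a Banach space $X$, whose recession function is the indicator of a closed subspace $N$. Let $\Pi:X\to X/N$ be the quotient map. The following are equivalent:*

*(a) $f-g$ attains its infimum for every $g\in X^*$ for which it is bounded below.*

*(b) $\mathrm{dom}(f^*)=N^\perp$, and $f=f_0\circ\Pi$ with $f_0$ weakly inf-compact on $X/N$.*

PROOF. Since $f^\infty$ vanishes on $N$, the function $f$ is constant on the cosets of $N$. Thus $f=f_0\circ\Pi$ with $f_0$ closed, proper and convex. Identifying $(X/N)^*$ with $N^\perp$, we have $\mathrm{dom}(f_0^*)=\Delta$, and this set is weak\* dense in $N^\perp$.

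$(a)\Rightarrow(b)$ Theorem 4.1, applied to $f_0$ with $V=N^\perp$, gives $\Delta=N^\perp$. Hence all linear perturbations of $f_0$ attain their infima. By Saint Raymond's theorem the level sets of $f_0$, which are weakly closed, are weakly compact.

$(b)\Rightarrow(a)$ For $g\in N^\perp$, Fenchel's inequality gives

$$f_0-g\ge\tfrac12f_0-\tfrac12f_0^*(2g).$$

So $f_0-g$ is weakly inf-compact and attains its infimum. ∎

In finite dimension a convex polynomial which is bounded below always has a minimizer; see Belousov and Klatte (2002). We can now say exactly when this Frank–Wolfe property holds in a Banach space for a given polynomial and all its linear perturbations.

COROLLARY 5.3 *Let $f$ be a continuous convex polynomial on a Banach space $X$, bounded below, and let $N$ be its space of directions of constancy. Property (a) of Theorem 5.2 holds if and only if $X/N$ is reflexive and the induced function $f_0$ on $X/N$ is coercive.*

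PROOF. If $f^\infty(d)<+\infty$, the convex polynomial $t\mapsto f(td)$ is affine. Being bounded below, it is constant. Hence $f^\infty$ is the indicator of $N$, and Theorem 5.2 applies.

If (a) holds, the continuous function $f_0$ has a weakly compact level set with nonempty interior, so $X/N$ is reflexive. All its level sets are bounded, so it is coercive.

Conversely, reflexivity and coercivity make $f_0$ weakly inf-compact. The convex set $\mathrm{dom}(f_0^*)$ has nonempty interior by coercivity, and is norm dense in $N^\perp$ by reflexivity. It therefore equals $N^\perp$, and (b) holds. ∎
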